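\documentclass[conference,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}

\begin{document}
\title{Distributed Big-Data Optimization over Time-Varying Digraphs: Block Communications Cost $\Theta(\log N)$ Vectors per Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much communication $N$ agents need to add up their local gradients when the links change over time and each agent broadcasts one of $B$ blocks per round, without knowing who will hear it. On a fixed digraph, $O(B)$ rounds suffice for large $B$. On time-varying digraphs, the best bound known to us was $O(NB)$. We prove that the answer is $\Theta(B\log N)$. The lower bound is information-theoretic. It holds on i.i.d.\ random rings, even if all past graphs are revealed for free. The upper bound holds on every uniformly connected sequence of digraphs, and rests on a new hitting-set lemma for directed cuts. The bounds match once $B$ exceeds a threshold. For fixed connectivity parameters, this threshold is linear in $N$ on bounded-degree undirected graphs, polynomial on i.i.d.\ digraphs, and exponential on arbitrary digraphs. As a result, a centralized first-order method can be run exactly at the cost of $O(\log N)$ vectors per agent and iteration, and the factor $\log N$ is unavoidable already for the simplest quadratic problem.
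\end{abstract}

\section{Introduction}
A network of $N$ agents has to solve
\begin{equation}\label{P}\tag{P}
\min_{\bx_1\in\mathcal K_1,\ldots,\bx_B\in\mathcal K_B}\ U(\bx)\triangleq\sum_{i=1}^N f_i(\bx)+\sum_{\ell=1}^B\big(r_\ell^+(\bx_\ell)-r_\ell^-(\bx_\ell)\big),
\end{equation}
where $\bx$ consists of $B$ blocks $\bx_\ell\in\mathbb R^d$. The smooth cost $f_i$ is private to agent $i$, while the convex functions $r_\ell^\pm$ and the sets $\mathcal K_\ell$ are public. The dimension is so large that an agent can differentiate and transmit only one block per round.

Notarnicola, Sun, Scutari and Notarstefano addressed this regime with {\sc Block-SONATA} \cite{nssn,nssn2}. Its core is a scheme that averages local signals block by block, over the time-varying digraphs that uncoordinated block choices induce on a fixed network. They proved asymptotic convergence, and their simulations suggest that smaller blocks reduce the total communication. This raises the question of how much communication block-wise averaging really needs.

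If the links are fixed and the agents may coordinate, pipelining along two spanning trees computes the sum in $O(B+N)$ rounds. Each agent then sends $O(1)$ vectors when $B\ge N$. If the links themselves vary, two difficulties arise: (i) an agent must choose its message before it knows the receivers; (ii) two partial sums can be merged only if they concern the same block and meet at the same agent.

Optimization over time-varying graphs has a large literature \cite{no,ss,kov,lsy}, in which every agent sends a whole vector at each exchange. Information moves one hop per exchange, so in the worst case such methods spend $\Omega(N)$ vectors per agent on one sum. Bandwidth-efficient summation and optimization are studied in \cite{zs,tyurin}, on fixed graphs. Our communication model is a directed version of the dynamic networks of \cite{klo}. There, network coding disseminates $k$ blocks in $O(k+N)$ rounds \cite{hk}, and disseminating all inputs gives the sum in $O(NB)$ rounds. The lower bounds of \cite{dutta,hkuhn} concern algorithms that forward unmodified tokens against an adaptive adversary. We know of no earlier lower bound of larger order than $B+N$ for summation with unrestricted messages.

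In this work we settle the order of the cost: for large $B$, summation takes $\Theta(B\log N)$ rounds. More precisely, suppose that every cut is crossed by $\lambda$ broadcasts in each window of $T$ rounds, so that the cut-set bound is $TB/\lambda$. Theorem~\ref{thm:up} attains this bound within a factor $O(\log N)$, plus a term independent of $B$. Theorem~\ref{thm:low} shows that the factor $\log N$ is necessary, for all $T$ and $\lambda$. Thus small blocks do save a factor of order $N/\log N$ over whole-vector exchanges, but no coding can recover the efficiency of a fixed network.

Several of our tools are classical. We use backpressure \cite{te}, with the receiver chosen after the broadcast as in \cite{nu}, Blackwell's minimax argument \cite{bl}, and random linear coding \cite{ho}. Lemma~\ref{lem:hub} is related to detection sets \cite{kl}, and its use of a minimal family with empty intersection comes from directed source location \cite{ito,bbf}. The lower bound exploits statistical symmetry, in the spirit of converses for delayed channel knowledge \cite{mat}.

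\section{Problem Setup}
\begin{assumption}[On Problem \eqref{P}]\label{as:P}
Each $\mathcal K_\ell$ is nonempty, closed and convex. The gradient of $\sum_i f_i$ is $L$-Lipschitz on $\mathcal K=\prod_\ell\mathcal K_\ell$. The functions $r_\ell^\pm$ are finite and convex, $r_\ell^-$ is differentiable, and $U^\star\triangleq\inf_{\mathcal K}U>-\infty$.
\end{assumption}

\noindent\emph{On the communication network:}
Let $\V=\{1,\ldots,N\}$ with $N\ge2$. In round $t$, the message of agent $i$ reaches its out-neighbors $\mathcal O_i^t$ in a digraph $\mathcal G^t$. For a list $\bG$ of digraphs and $S\subseteq\V$, let
\[
\delta_\bG(S)\triangleq\big|\{(i,t):\ i\in S,\ \mathcal G^t\text{ belongs to the list},\ \mathcal O_i^t\not\subseteq S\}\big|
\]
be the number of broadcasts that leave $S$. A \emph{window} is a list $(\mathcal G^{kT},\ldots,\mathcal G^{kT+T-1})$ with $k\in\mathbb N$.

\begin{assumption}[Network connectivity]\label{as:G}
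There are integers $T,\lambda\ge1$ such that $\delta_\bG(S)\ge\lambda$ for every window $\bG$ and every nonempty $S\subsetneq\V$.
\end{assumption}

With $\lambda=1$, this follows from the $T$-strong connectivity used in \cite{nssn}. Singletons show that $\lambda\le T$. Any item repeated by all agents that know it reaches everybody within $N$ windows; we call this \emph{flooding}.

\noindent\emph{On the messages:}
Agents have identifiers, know $N,T,\lambda$, and share a random seed. The graph sequence is independent of the seed. Messages of round $t$ are chosen without knowledge of $\mathcal G^t$. A message is one block in $\F^d$, plus a header of $O(TN^3)$ bits that carries only identifiers and records of past links. The header size does not depend on $d$ or $B$, so it is negligible for long blocks. In the upper bounds, $\F$ is $\mathbb R$ with exact arithmetic, or a finite field with at least $200N^4T^2$ elements.

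\noindent\texttt{Block summation:}
Agent $i$ holds $\bu_i=(\bu_{i,1},\ldots,\bu_{i,B})\in\F^{dB}$, and every agent must output $\sum_i\bu_i$. This is the step that couples the agents in a first-order method. Over $\mathbb R$, it is also equivalent to the instance of \eqref{P} with
\begin{equation}\label{eq:quad}
f_i(\bx)=\tfrac12\|\bx-\bu_i\|^2,\qquad r_\ell^\pm=0,\qquad \mathcal K=\mathbb R^{dB}.
\end{equation}

\section{Algorithmic Design}
We first construct a summation scheme and then apply it to \eqref{P}. All proofs are in the Appendix.

\subsection{Exact summation via block communications}
Agent $1$ collects the sum. For each block $\ell$, the sum is kept as additive shares, held by agent $1$ and by a set $A_\ell\subseteq\V\setminus\{1\}$. A \emph{stage} moves the shares to agent $1$ and to a set of \emph{hubs} $Z_\ell\subseteq\V\setminus\{1\}$ with $|Z_\ell|\le|A_\ell|/2$. A share may go to any hub, which addresses difficulty (i). All shares of a block use the same hubs, which addresses difficulty (ii).

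The next lemma shows that a small hub set with enough capacity always exists. We write $Z^+=Z\cup\{1\}$ and $\mu(S)=\sum_{i\in S}\mu_i$.

\begin{lemma}[Hubs]\label{lem:hub}
Let $\delta$ be a nonnegative combination of functions $\delta_\bG$, with $\delta(S)\ge\Lambda>0$ for all nonempty $S\subseteq\V\setminus\{1\}$. For every $\mu\in\mathbb R_+^N$ there is $Z\subseteq\V\setminus\{1\}$ with $|Z|\le6\mu(\V)/\Lambda$ such that
\[
\mu(S)\le\delta(S)\qquad\text{whenever }S\cap Z^+=\emptyset .
\]
\end{lemma}

These hubs depend on $\delta$, hence on links that have not yet appeared. We therefore select them online, using queues.

Put $n=\lambda N$ and $W=24NT$, and append zero blocks so that the number of blocks is $nF$, with $F=\lceil B/n\rceil$. A stage has $F$ \emph{frames}, each of which admits a new group of $n$ blocks. Agent $i$ keeps one queue of shares for each hub set $Z$. Its length is $Q_Z(i)$, and $Q_Z=0$ on $Z^+$.

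An \emph{action} $\alpha=(Z,(Z_\ell)_\ell)$ specifies the hub set $Z$ whose queues are served in the frame, and a hub set with $|Z_\ell|\le|A_\ell|/2$ for each block $\ell$ of the group. A list $\bG$ of $24N$ windows is \emph{admissible} if it obeys Assumption~\ref{as:G}. With the queue lengths taken at the start of the frame, define
\begin{equation}\label{eq:psi}
\Psi(\alpha,\bG)\triangleq\sum_{\ell\text{ in the group}}Q_{Z_\ell}(A_\ell)-\sum_{k\ge0}\delta_\bG\big(\{i:Q_Z(i)>k\}\big).
\end{equation}
We use one of two selection rules.

\noindent\textit{Minimax rule:} Draw $\alpha$ from a distribution for which $\E_\alpha\Psi(\alpha,\bG)\le0$ for every admissible $\bG$. Appendix~\ref{app:up} shows that one exists.

\noindent\textit{Empirical rule:} Before the first stage, observe $9N^2T^2$ frames without data, and let $\hat\delta$ be the mean of their functions $\delta_\bG$. In each stage all blocks have the same holder set $A$. Apply Lemma~\ref{lem:hub} to $\hat\delta/(2n)$ and $\mu=\mathbf 1_A$, and use the resulting $Z$ for every block and frame of the stage.

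\begin{algorithm}[!ht]
\caption{{\sc Block-Hub}}\label{alg}
Set $A_\ell=\V\setminus\{1\}$ for all $\ell$; the share of agent $i$ is $\bu_{i,\ell}$. Run $\lceil\log_2N\rceil$ stages. Each frame of a stage has the following steps.

\smallskip
\textbf{Selection:} Choose $\alpha=(Z,(Z_\ell)_\ell)$ by the selection rule.

\textbf{Broadcast} ($W$ rounds): Agent $i$ sends the first $\min\{W,Q_Z(i)\}$ shares of its $Z$-queue, one per round.

\textbf{Feedback} ($NT$ rounds): Flood the record of the links of these $W$ rounds.

\textbf{Handover:} For each share sent by $i$, let $j$ be a receiver with the least $Q_Z(j)$, using the lengths at the start of the frame. If $Q_Z(j)<Q_Z(i)$, then $i$ deletes the share, and $j$ adds it to its own share of that block if $j\in Z^+$, or enqueues it otherwise. All other copies are discarded.

\textbf{Admission:} For each block $\ell$ of the group, every $i\in A_\ell\setminus Z_\ell$ moves its share into its $Z_\ell$-queue.

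\smallskip
At the end of a stage, flood the shares still queued, one at a time. Agent $1$ adds them to its own shares and the queues are emptied. Set $A_\ell=Z_\ell$.

After the last stage, agent $1$ disseminates the sum by linear coding (Appendix~\ref{app:code}).
\end{algorithm}

Ties are broken by a common rule. After each feedback step, every agent can therefore reconstruct the bookkeeping of all queues, and the agents take consistent decisions.

\begin{theorem}\label{thm:up}
Under Assumption~\ref{as:G}, block summation can be solved with no error in the following expected number of rounds.

\noindent(i) \texttt{arbitrary digraphs}: $O\big((TB/\lambda+T^3N^6\,2^N)\log N\big)$, by Algorithm~\ref{alg} with the minimax rule.

\noindent(ii) \texttt{i.i.d.\ windows with unknown law}: $O\big((TB/\lambda+T^3N^6)\log N\big)$, by Algorithm~\ref{alg} with the empirical rule.

\noindent(iii) \texttt{connected undirected graphs of degree at most $\Delta$} ($T=\lambda=1$): $O\big(\Delta(B+N)\log N\big)$, by the coded scheme of Appendix~\ref{app:deg}.
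\end{theorem}

\begin{remark}
The theorem counts communication only. We do not bound the local computation spent on selecting hubs, which for the minimax rule involves an exponentially large linear program. Unlike {\sc Block-SONATA}, our schemes coordinate the agents, through the seed and the headers.
\end{remark}

\subsection{From summation to optimization}
The agents start from a common $\bx^0\in\mathcal K$. At iteration $k$, each agent computes its gradient at $\bx^k$, one block per round. The network forms $\mathbf g^k=\sum_i\nabla f_i(\bx^k)$ by Theorem~\ref{thm:up}, and every agent sets
\begin{equation}\label{eq:step}
\bx_\ell^{k+1}=\arg\min_{\mathbf z\in\mathcal K_\ell}\ r_\ell^+(\mathbf z)+\big(\mathbf g_\ell^k-\nabla r_\ell^-(\bx_\ell^k)\big)^\top(\mathbf z-\bx_\ell^k)+\tfrac L2\|\mathbf z-\bx_\ell^k\|^2 .
\end{equation}
The merit function $J^k\triangleq L\|\bx^{k+1}-\bx^k\|$ vanishes exactly when $\bx^k$ is stationary.

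\begin{corollary}\label{cor:opt}
Let Assumptions~\ref{as:P} and~\ref{as:G} hold, and let $\tau$ be the applicable bound of Theorem~\ref{thm:up}. The agents hold identical iterates, and reach $J^k\le\epsilon$ in $O\big(\tau\,(1+L(U(\bx^0)-U^\star)/\epsilon^2)\big)$ expected rounds.
\end{corollary}

Since the sums are exact, any other centralized first-order method, accelerated or not, runs in the same way at $O(\tau)$ rounds per gradient.

\section{A Matching Lower Bound}
Call an algorithm \emph{linear} if its blocks and outputs are linear functions of the inputs, with coefficients that may depend on the seed and on past graphs. The schemes of Theorem~\ref{thm:up} are linear.

\begin{theorem}\label{thm:low}
Let $N\ge4$ and $1\le\lambda\le T$. There is a random graph sequence with i.i.d.\ windows, satisfying Assumption~\ref{as:G}, in which each window consists of $\lambda$ undirected rings and $T-\lambda$ empty graphs, with the following property. Consider an algorithm for which either

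\noindent(a) $\F$ is finite, $|\F|^{dB}\ge256$, the inputs are independent and uniform, and the transmitted blocks are arbitrary functions of the sender's knowledge; or

\noindent(b) $\F$ is any field and the algorithm is linear.

\noindent Suppose that after $R$ rounds, with probability at least $7/8$, all agents output the sum (in case (b), for all inputs). Then
\[
\lambda\lceil R/T\rceil\ \ge\ \tfrac1{16}\,B\log_2N .
\]
This holds even if all agents are told all past graphs for free. In case (a), if a message has $\beta$ bits instead of one block, the bound holds with $B$ replaced by $dB\log_2|\F|/\beta$.
\end{theorem}

By Markov's inequality, the theorem also bounds the expected time of error-free algorithms. The hard sequence belongs to classes (i) and (ii) of Theorem~\ref{thm:up}, and to class (iii) when $T=1$. Hence the optimal number of rounds is
\[
\Theta\big((T/\lambda)\,B\log N\big)
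\]
in each class, with $\Delta$ fixed in (iii), as soon as $TB/\lambda$ dominates the additive term. Degrees in the hard sequence are known in advance, so knowing one's out-degree, as push-sum requires, does not help.

The logarithm persists for approximate optimization.

\begin{corollary}\label{cor:bits}
Let $T=\lambda=1$, $N\ge8$, $dB\ge8$ and $0<\epsilon\le N^{-2}$. Consider \eqref{eq:quad} with $\bu_i\in[0,1]^{dB}$. Suppose that an algorithm uses $R$ rounds of $\beta$-bit messages and, with probability at least $7/8$, brings all agents to $\ell_\infty$-distance less than $\epsilon$ from the minimizer. In each class of Theorem~\ref{thm:up}, the worst case requires
\[
R\beta=\Omega\big(dB\,\log(1/\epsilon)\,\log N\big).
\]
This order is attained, headers included, when $d\ge N^3$, $B$ dominates the additive term, and $\Delta$ is fixed in class (iii).
\end{corollary}

\section{Conclusion}
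We showed that block-wise summation over time-varying digraphs costs $\Theta(\log N)$ vectors per agent in the big-data limit, whereas a fixed network needs $O(1)$. Two questions remain open. We do not know whether the additive term for arbitrary digraphs can be made polynomial in $N$ while keeping the factor $O(\log N)$. Also, our lower bound concerns one sum or one quadratic problem. It does not show that the product of $B\log N$ and the iteration count in Corollary~\ref{cor:opt} is necessary.

\appendices
\section{Proof of Lemma~\ref{lem:hub}}
The function $\delta$ is a nonnegative combination of indicators
\[
S\mapsto\mathbf 1[i\in S]-\mathbf 1[\{i\}\cup H\subseteq S],
\]
each recording that a broadcast from $i$ to a set $H$ leaves $S$. These indicators are submodular, and hence so is $\delta$. Put $M=\mu(\V)$, $g=\mu-\delta$, and
\[
D(Z)=\max\{g(S):S\cap Z^+=\emptyset\}\ge0 .
\]

\noindent\emph{Step 1: if $D\triangleq D(Z)>M/2$, then $D(Z\cup\{v\})\le D-\Lambda$ for some $v\notin Z^+$.}

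A maximizing set is nonempty, so $D\le M-\Lambda$. It follows that $\Lambda<M/2<D$. Suppose that the claim fails. Then for every $v\in\V$ there is a set avoiding $Z^+\cup\{v\}$ on which $g>D-\Lambda>0$. These sets are nonempty and have empty intersection. Choose an inclusion-minimal subfamily $S_1,\ldots,S_m$ with empty intersection; then $m\ge2$.

Let $\nu(v)\in\{1,\ldots,m\}$ be the number of sets $S_j$ that miss $v$, and define
\[
P_j=\bigcap_{k\ne j}S_k,\qquad Y_r=\{v:\nu(v)\le r\}\quad(1\le r\le m-1).
\]
All these sets avoid $Z^+$. By minimality, the $P_j$ are nonempty, and they partition $Y_1$. We claim that
\begin{equation}\label{eq:uncross}
\sum_{j=1}^m g(S_j)\le\sum_{j=1}^m g(P_j)+\sum_{r=2}^{m-1}g(Y_r).
\end{equation}
Each $v$ belongs to $m-\nu(v)$ of the sets on either side, so the $\mu$-terms agree.

For the $\delta$-terms, take a broadcast from $i$ to $H\neq\emptyset$. Let $a=\nu(i)$, and let $h\in H$ attain $b=\max_H\nu$. The broadcast leaves exactly $(b-a)_+$ of the sets $Y_1,\ldots,Y_{m-1}$. It leaves at least $(b-a)_+$ of the $S_j$, namely those containing $i$ but not $h$. Replacing $Y_1$ by its parts $P_j$ changes the first count only if $a=b=1$, $i\in P_j$, and $H$ meets some $P_k$ with $k\ne j$. In that case the count rises from $0$ to $1$, and the broadcast also leaves $S_k$. This proves \eqref{eq:uncross}.

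Since $\delta(P_j)\ge\Lambda$ and $g(Y_r)\le D$, the right side of \eqref{eq:uncross} is at most
\[
M-m\Lambda+(m-2)D<m(D-\Lambda).
\]
This contradicts $g(S_j)>D-\Lambda$.

\noindent\emph{Step 2: half of the demand.}
Start from $Z=\emptyset$ and add hubs by Step 1 until $D(Z)\le M/2$. Just before the $k$th addition, $M/2<D(Z)\le M-k\Lambda$. Hence $|Z|\le M/(2\Lambda)$.

Let $\mu'$ be a maximal vector with $0\le\mu'\le\mu$ and $\mu'(S)\le\delta(S)$ for all $S$ avoiding $Z^+$. By submodularity, the union $S^*$ of all tight sets is tight. By maximality, $\mu'=\mu$ outside $S^*$. Thus
\[
(\mu-\mu')(\V)=\mu(S^*)-\delta(S^*)\le M/2 .
\]

\noindent\emph{Step 3: all of the demand.}
Let $\theta_j=(1-2^{-1/2})2^{-j/2}$ for $j\ge0$, so that $\sum_j\theta_j=1$. Starting from $\mu^0=\mu$, apply Step 2 to $\theta_j\delta$ and $\mu^j$. This gives a set $Z_j$ and a remainder $\mu^{j+1}$ of mass at most $2^{-j-1}M$. The union $Z$ of the $Z_j$ satisfies
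\[
|Z|\le\sum_{j\ge0}\frac{2^{-j}M}{2\theta_j\Lambda}=\frac{M}{2\Lambda(1-2^{-1/2})^2}\le\frac{6M}{\Lambda}.
\]
If $S$ avoids $Z^+$, then $\mu(S)=\sum_j(\mu^j-\mu^{j+1})(S)\le\sum_j\theta_j\delta(S)=\delta(S)$.\hfill$\square$

\section{Linear Coding}\label{app:code}
Fix $\Gamma\subseteq\F$ with $|\Gamma|=200N^4T^2$. Suppose that agent $i$ holds $\mu_i$ source blocks. In a \emph{coding round}, each agent broadcasts a linear combination of its source blocks and of the blocks it received in earlier coding rounds of the same run. The coefficients are drawn from the seed, independently and uniformly in $\Gamma$. Once the links have been flooded, everyone knows which combination each block represents. The following fact is standard \cite{ho}.

\begin{lemma}\label{lem:code}
Fix the graphs of $R$ coding rounds, a set $Z\subseteq\V$ and an integer $\phi$. Suppose that every chain $S_0\subseteq\cdots\subseteq S_R\subseteq\V\setminus Z$ satisfies
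\begin{equation}\label{eq:cut}
\mu(\V\setminus S_0)+\sum_{t=0}^{R-1}\big|\{i\in S_t:\mathcal O_i^t\not\subseteq S_{t+1}\}\big|\ge\phi .
\end{equation}
Then, with probability at least $1-\phi R/|\Gamma|$, the agents of $Z$ together hold $\phi$ linearly independent combinations of the source blocks.
\end{lemma}
\begin{IEEEproof}
Consider the time-expanded network with unit capacity for each source block and each broadcast, and unlimited storage. The left side of \eqref{eq:cut} is the capacity of a cut. By the max-flow min-cut theorem, $\phi$ distinct source blocks can be routed to $Z$ using distinct broadcasts. This routing is a choice of coefficients in $\{0,1\}$. Hence some $\phi\times\phi$ minor of the transfer matrix is a nonzero polynomial in the coefficients. Its degree is at most $\phi R$, and the Schwartz--Zippel lemma applies.
\end{IEEEproof}

\noindent\emph{Dissemination from agent $1$.}
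For each batch of $n=\lambda N$ blocks, use $2N$ windows of coding rounds and then flood the links. Take $Z=\{z\}$ and $\phi=n$. If $1\notin S_0$, the first term of \eqref{eq:cut} equals $n$. Otherwise the chain is nonempty and proper. It is constant throughout at least $N$ windows, each of which contributes at least $\lambda$.

All agents can therefore decode with probability at least $1-N\cdot n\cdot2NT/|\Gamma|\ge1/2$. A failure is known to everyone, and the batch is then repeated. The expected total time is $O(TB/\lambda+NT)$.

\section{Proof of Theorem~\ref{thm:up}(i) and (ii)}\label{app:up}
Every step preserves the sum of the held and queued shares of each block. Each stage at least halves $|A_\ell|$, so agent $1$ ends with the exact sum. It remains to bound the expected length of a stage.

\noindent\emph{Existence of the minimax rule.}
Let $\pi$ be any distribution on admissible lists, and put $\bar\delta=\E_\pi\delta_\bG/n$. Then $\bar\delta\ge24$ on nonempty proper sets. For each block of the group, Lemma~\ref{lem:hub} with $\mu=\mathbf 1_{A_\ell}$ gives a set $Z_\ell$ with $|Z_\ell|\le|A_\ell|/2$. The level sets of $Q_{Z_\ell}$ avoid $Z_\ell^+$, so
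\begin{equation}\label{eq:coarea}
Q_{Z_\ell}(A_\ell)=\sum_{k\ge0}\big|A_\ell\cap\{Q_{Z_\ell}>k\}\big|\le\sum_{k\ge0}\bar\delta(\{Q_{Z_\ell}>k\}).
\end{equation}
Choose $Z=Z_\ell$ with $\ell$ uniform in the group. Summing \eqref{eq:coarea} over the $n$ blocks gives $\E_{\alpha}\E_\pi\Psi\le0$. Both players have finitely many choices. The minimax theorem therefore yields one distribution of $\alpha$ that works against every admissible $\bG$.

\noindent\emph{Drift.}
Let $Q$ and $Q'$ be the vectors of all queue lengths before and after a frame. The second sum in \eqref{eq:psi} equals
\[
\sum_{i,t}\ \max_{j\in\mathcal O_i^t}\big(Q_Z(i)-Q_Z(j)\big)_+ ,
\]
with an empty maximum read as zero. If every agent sent a share in all $W$ rounds, we would have $\langle Q,Q'-Q\rangle=\Psi$. An agent is silent only if $Q_Z(i)<W$, so the silent rounds account for at most $NW^2$ of this sum. Moreover, $\|Q'-Q\|_2\le\|Q'-Q\|_1\le2NW+nN\le3NW$. Hence
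\begin{equation}\label{eq:drift}
\|Q'\|_2^2\le\|Q\|_2^2+2\Psi(\alpha,\bG)+10N^2W^2 .
\end{equation}

Suppose that $\Psi$ has nonpositive conditional mean in every frame, and that the stage uses hub sets from a fixed family of size $\Xi$. The queues start empty, so at the end of the stage $\E\|Q\|_2^2\le10N^2W^2F$. By the Cauchy--Schwarz and AM--GM inequalities,
\[
\E\|Q\|_1\le\sqrt{10N^3W^2\,\Xi F}\le F+\tfrac52N^3W^2\,\Xi .
\]
A frame lasts $25NT$ rounds, and flooding one leftover share takes $NT$ rounds. The expected length of the stage is thus at most
\begin{equation}\label{eq:stage}
26NTF+1440\,T^3N^6\,\Xi=O\big(TB/\lambda+T^3N^6\,\Xi\big).
\end{equation}

\noindent\emph{Part (i).}
The graphs of a frame are independent of the fresh draw of $\alpha$, so $\Psi$ has nonpositive conditional mean. Use \eqref{eq:stage} with $\Xi=2^N$, multiply by the number of stages, and add the dissemination time.

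\noindent\emph{Part (ii).}
Let $\delta^*=\E\delta_\bG$ be the mean for one frame. For nonempty proper $S$, we have $24n\le\delta_\bG(S)\le NW\le24n\cdot NT$. The Chernoff bound over $9N^2T^2$ frames gives
\[
\Pr[\hat\delta(S)>2\delta^*(S)]\le e^{-3NT}.
\]
So $\hat\delta\le2\delta^*$ on all sets, except with probability at most $2^Ne^{-3NT}\le(NT)^{-2}$.

Since $\hat\delta/(2n)\ge12$ on nonempty proper sets, the empirical rule always gives $|Z|\le|A|/2$. When $\hat\delta\le2\delta^*$, it also gives $n|A\cap S|\le\delta^*(S)$ for all $S$ avoiding $Z^+$. Each frame is independent of the past, so the level-set argument of \eqref{eq:coarea} shows that $\Psi$ has nonpositive conditional mean. Conditionally on $\hat\delta$, \eqref{eq:stage} then holds with $\Xi=1$.

In the exceptional event, a stage floods at most $nFN$ shares. This adds at most $nFN\cdot NT/(NT)^2\le NTF$ to its expected length. The initial observation takes $O(N^3T^3)$ rounds.\hfill$\square$

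\section{Proof of Theorem~\ref{thm:up}(iii)}\label{app:deg}
We process $N$ blocks at a time, so it suffices to treat $B=N$ in $O(\Delta N\log N)$ expected rounds. We maintain $M$ \emph{live} blocks, of which agent $i$ holds $\mu_i\le N$. Each of the $N$ output blocks is a publicly known linear combination of the live blocks. Initially $M=N^2$.

While $M\ge8N$, run a phase of $R=54\Delta N$ coding rounds with the live blocks as sources. Pause after every $N$ coding rounds to flood the links. Put $h=\lfloor M/(8N)\rfloor\ge M/(16N)$. We claim that some set $Z$ with $|Z|\le h$, depending only on $\mu$ and the graphs, satisfies \eqref{eq:cut} with $\phi=\lceil M/4\rceil$.

In each round, root a spanning tree and repeatedly remove a lowest subtree of $\mu$-mass at least $M/h$. Attach the remainder to an adjacent piece. This partitions $\V$ into connected pieces, with masses between $M/h$ and $(\Delta+1)M/h+N\le3\Delta M/h$.

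Draw $h$ hubs independently from the distribution $\mu/M$. Each piece is hit with probability at least $1-1/e>0.6$. Hence there is a choice of $Z$ for which the hit pieces have total mass at least $0.6RM$ over the $R$ rounds.

Consider a chain as in Lemma~\ref{lem:code}. We may assume that $\mu(\V\setminus S_0)<M/4$. The hit pieces that meet $S_0$ then have total mass at least $0.35RM$. Their number is therefore at least $Rh/(9\Delta)\ge3M/8$.

Each such piece of round $t$ contains an edge from some $i\in S_t$ to some $j\notin S_t$. Within a round, these edges are vertex-disjoint. Each agent joins the chain at most once, so at most $N\le M/8$ of these edges have $j\in S_{t+1}$. The remaining ones contribute at least $M/4$ to \eqref{eq:cut}. This proves the claim.

The agents find such a $Z$ from the link records. Since $\phi R\le54N^4$, the hubs hold $\phi$ independent combinations with probability at least $1/2$; otherwise the phase is repeated. Complete these combinations to a basis with $M-\phi$ live blocks, and express the outputs in this basis. Each hub replaces the basis blocks it holds by its $N$ contributions to the outputs. Every other agent keeps only its live blocks that belong to the basis. The bound $\mu_i\le N$ is preserved, and the new number of live blocks is at most
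\[
M-\phi+Nh\le7M/8 .
\]

After $O(\log N)$ successful phases, $M<8N$. Now run $9N$ coding rounds, and take $Z=\{z\}$ and $\phi=M$. A chain with $S_0=\emptyset$ satisfies \eqref{eq:cut} through its first term. Any other chain is unchanged in at least $8N$ rounds, each contributing at least $1$. All agents thus decode all live blocks with probability at least $1/2$, and they repeat this step on failure.\hfill$\square$

\section{Proof of Theorem~\ref{thm:low}}
Empty graphs deliver nothing. We therefore count only the ring rounds, of which there are $R'\le\lambda\lceil R/T\rceil$, and index them by $t=0,\ldots,R'-1$.

\noindent\emph{The rings.}
Let $J=\lfloor\log_4N\rfloor$, and place $4^J$ agents at the leaves of a complete $4$-ary tree. A \emph{cluster} of level $j$ is the set of $4^j$ leaves below a tree node. In each round, permute the children of every internal node uniformly and independently. List the leaves in the resulting order, append the remaining agents, and close the list into a ring.

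Each cluster $C$ is an arc of the ring. Only its first and last agents, $a_C^t$ and $b_C^t$, can be heard outside $C$. Each of these two agents is uniform on $C$, independently of the past.

\noindent\emph{Information measures.}
Fix the graphs and all random seeds. Headers are then constants, and each message $m_i^t$ is a function of the inputs. This function does not depend on the graphs of round $t$ or later. Expectations below are over graphs and seeds.

In case (a), $H$ denotes entropy with respect to the inputs. In case (b), it denotes the dimension of the span of a set of linear forms, with $H(X|Y)=H(X,Y)-H(Y)$. In both cases $H$ is monotone and submodular, and we write $I(X;Y|Y')=H(X|Y')-H(X|Y,Y')$.

Let $\Sigma=\sum_i\bu_i$ and $\sigma=H(\Sigma)$. Let $\beta$ bound $H(m_i^t)$. For one-block messages, $\sigma/\beta=B$.

For a cluster $C\ne\V$, define
\[
E_C^t=\big(m^t_{a_C^t},\,m^t_{b_C^t}\big),\qquad
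O_C^t=\big(\bu_i,\ i\notin C;\ \ E_C^s,\ s<t\big).
\]
By induction on $t$, everything known outside $C$ at the start of round $t$ is a function of $O_C^t$. This includes the messages $m_i^t$ for $i\notin C$.

Initially, $H(\Sigma|O_C^0)=\sigma$. At the end, an agent outside $C$ outputs $\Sigma$ with probability at least $7/8$. In case (a), Fano's inequality gives $\E H(\Sigma|O_C^{R'})\le1+\sigma/8\le\sigma/4$. In case (b), this expectation is at most $\sigma/8$. The chain rule yields
\begin{equation}\label{eq:need}
\sum_t\E\,I(\Sigma;E_C^t\,|\,O_C^t)\ge\tfrac34\sigma .
\end{equation}
Define
\[
h_C^t=\frac1{|C|}\sum_{i\in C}\E\,H(m_i^t\,|\,O_C^t),\qquad h_C=\sum_th_C^t\le R'\beta .
\]
For a singleton, \eqref{eq:need} gives $h_C\ge\frac34\sigma$. We show that $h$ grows by $\sigma/8$ at each level.

\noindent\emph{One level.}
Let $C\ne\V$ have children $C_1,\ldots,C_4$, and set
\[
P^t=\big(\bu_i,\ i\notin C;\ \ E_{C_c}^s,\ c\le4,\ s<t\big),\qquad
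Y^t=\big(m^t_{a^t_{C_c}}\big)_{c=1}^4 .
\]
Then $O_C^t$ is a function of $P^t$, and $P^t$ is a function of each $O_{C_c}^t$. Since $a_C^t$ and $b_C^t$ are uniform on $C$ and independent of the past,
\begin{equation}\label{eq:l1}
\E\,I(\Sigma;E_C^t|O_C^t)\le2h_C^t-\E\,H(E_C^t\,|\,P^t,\Sigma).
\end{equation}

Given the past, $(a_C^t,b_C^t)$ has the same law as $(a^t_{C_c},a^t_{C_{c'}})$, where $(c,c')$ is a uniform pair of distinct children. The complementary pair of children is uniform too. Subadditivity therefore gives
\begin{equation}\label{eq:l2}
\E\,H(E_C^t|P^t,\Sigma)\ge\tfrac12\E\,H(Y^t|P^t,\Sigma)
=\tfrac12\E\,H(Y^t|P^t)-\tfrac12\E\,I(\Sigma;Y^t|P^t).
\end{equation}

The variable $O_{C_c}^t$ determines $P^t$ and the three entries of $Y^t$ other than the $c$th. By the chain rule,
\begin{equation}\label{eq:l3}
\E\,H(Y^t|P^t)\ge\sum_{c=1}^4\E\,H\big(m^t_{a^t_{C_c}}\big|\,O_{C_c}^t\big)=\sum_{c=1}^4h_{C_c}^t .
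\end{equation}

Finally, $P^{t+1}$ determines $(P^t,Y^t)$, so
\begin{equation}\label{eq:l4}
\sum_tI(\Sigma;Y^t|P^t)\le\sum_t\big[H(\Sigma|P^t)-H(\Sigma|P^{t+1})\big]\le\sigma .
\end{equation}

Summing \eqref{eq:l1} over $t$ and using \eqref{eq:need} and \eqref{eq:l2}--\eqref{eq:l4}, we obtain
\[
\tfrac34\sigma\le2h_C-\tfrac12\sum_ch_{C_c}+\tfrac12\sigma,
\qquad\text{that is,}\qquad
h_C\ge\tfrac14\sum_ch_{C_c}+\tfrac18\sigma .
\]
By induction, a cluster of level $J-1$ has $h_C\ge(J+5)\sigma/8$. Since $J\ge\frac12\log_2N-1$, we conclude that $R'\beta\ge\frac1{16}\sigma\log_2N$.\hfill$\square$

\section{Proofs of the Corollaries}
\noindent\emph{Corollary~\ref{cor:opt}.}
Summed over the blocks, and up to a constant, the objective in \eqref{eq:step} majorizes $U$ on $\mathcal K$ and equals it at $\bx^k$. It is $L$-strongly convex, so
\[
U(\bx^{k+1})\le U(\bx^k)-(J^k)^2/(2L).
\]
Hence $\min_{k<K}(J^k)^2\le2L(U(\bx^0)-U^\star)/K$. Each iteration takes $O(B+T+\tau)=O(\tau)$ expected rounds.

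\noindent\emph{Corollary~\ref{cor:bits}.}
By Bertrand's postulate, there is a prime $q$ between $1/(4N\epsilon)$ and $1/(2N\epsilon)$. Since $N\le\epsilon^{-1/2}$, we have $\log q=\Omega(\log(1/\epsilon))$. Take $\bu_i=\mathbf a_i/q$, with the $\mathbf a_i$ independent and uniform on $\{0,\ldots,q-1\}^{dB}$.

The minimizer lies on a grid of spacing $1/(Nq)\ge2\epsilon$. An error below $\epsilon$ therefore determines $\sum_i\mathbf a_i$, and hence the sum in $\F_q^{dB}$. Theorem~\ref{thm:low}(a) gives $R\beta\ge\frac1{16}dB\log_2q\,\log_2N$.

Conversely, round each input entry to the nearest multiple of $\epsilon$. Sum the resulting integers by Theorem~\ref{thm:up}, over a prime field of order just above $\max\{2N/\epsilon,200N^4\}$. No wrap-around occurs, and the error in the mean is at most $\epsilon/2$. Each message has $O(d\log(1/\epsilon)+N^3)$ bits. By Markov's inequality, $O(B\log N)$ rounds suffice with probability at least $7/8$.\hfill$\square$

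\begin{thebibliography}{99}
\bibitem{nssn} I.~Notarnicola, Y.~Sun, G.~Scutari, and G.~Notarstefano, ``Distributed big-data optimization via block communications,'' in \emph{Proc. IEEE CAMSAP}, 2017; arXiv:1805.10654.
\bibitem{nssn2} I.~Notarnicola, Y.~Sun, G.~Scutari, and G.~Notarstefano, ``Distributed big-data optimization via blockwise gradient tracking,'' \emph{IEEE Trans. Autom. Control}, 2021; arXiv:1808.07252.
\bibitem{no} A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, 2015.
\bibitem{ss} G.~Scutari and Y.~Sun, ``Distributed nonconvex constrained optimization over time-varying digraphs,'' \emph{Math. Program.}, 2019.
\bibitem{kov} D.~Kovalev, E.~Gasanov, A.~Gasnikov, and P.~Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' in \emph{Proc. NeurIPS}, 2021.
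\bibitem{lsy} L.~Liang, Y.~Song, and K.~Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{zs} Y.~Zhou and H.~Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482.
\bibitem{tyurin} A.~Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735.
\bibitem{klo} F.~Kuhn, N.~Lynch, and R.~Oshman, ``Distributed computation in dynamic networks,'' in \emph{Proc. STOC}, 2010.
\bibitem{hk} B.~Haeupler and D.~Karger, ``Faster information dissemination in dynamic networks via network coding,'' in \emph{Proc. PODC}, 2011; arXiv:1104.2527.
\bibitem{dutta} C.~Dutta, G.~Pandurangan, R.~Rajaraman, Z.~Sun, and E.~Viola, ``On the complexity of information spreading in dynamic networks,'' in \emph{Proc. SODA}, 2013.
\bibitem{hkuhn} B.~Haeupler and F.~Kuhn, ``Lower bounds on information dissemination in dynamic networks,'' in \emph{Proc. DISC}, 2012; arXiv:1208.6051.
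\bibitem{te} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, 1992.
\bibitem{nu} M.~J. Neely and R.~Urgaonkar, ``Optimal backpressure routing for wireless networks with multi-receiver diversity,'' \emph{Ad Hoc Networks}, 2009.
\bibitem{bl} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, 1956.
\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{kl} J.~Kleinberg, ``Detecting a network failure,'' in \emph{Proc. FOCS}, 2000.
\bibitem{ito} H.~Ito, K.~Makino, K.~Arata, S.~Honami, Y.~Itatsu, and S.~Fujishige, ``Source location problem with flow requirements in directed networks,'' \emph{Optim. Methods Softw.}, 2003.
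\bibitem{bbf} M.~B\'ar\'asz, J.~Becker, and A.~Frank, ``An algorithm for source location in directed graphs,'' \emph{Oper. Res. Lett.}, 2005.
\bibitem{mat} M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, 2012.
\end{thebibliography}
\end{document}
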